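# Cyclic Gradient Codes for Modular Secure Aggregation: The Admissible Moduli and a Cauchy–Davenport Theorem for Hyperplane Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure cooperative gradient coding (SecCoGC) masks local updates with real zero-sum keys and cancels the keys with a cyclic gradient code. Keys that wrap around modulo $M$ would hide everything except the aggregate. However, the code uses divisions and may not survive reduction modulo $M$. We determine exactly when a suitable code exists. For $K$ clients and $s$ stragglers, there is a cyclic gradient code over $\mathbb Z_M$ if and only if every prime factor of $M$ exceeds $(s+1)/\gcd(K,s+1)$. One explicit integer matrix serves all such moduli. The converse rests on an extension of the Cauchy–Davenport theorem: if $n$ affine hyperplanes in $\mathbb F_p^e$ have connected spanning normals and no $e+1$ of them meet, then $n\le e+p-1$. We prove it with the Cartier operator and a critical point of a product of linear forms. Finally, coding over pairs of coordinates admits every modulus when $K>s^2$, although no single finite field serves all parameters with $s<K/2$.

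## I. Introduction

### A. Backgrounds

In federated learning, a server needs the sum of the clients' updates and should learn nothing else. Weng, Ren, Zhao, Xiao and Skoglund [1] proposed SecCoGC for this task under unreliable links. Each client adds a key to its update, and the keys sum to zero. Each client then combines its masked update with those of $s$ neighbors, using a *cyclic gradient code* [2]. Any $K-s$ complete partial sums determine the aggregate.

The keys in [1] are Gaussian, so some information leaks. The leakage from all partial sums together is left open there. In modular arithmetic, the usual setting of secure aggregation [3], uniform zero-sum keys remove all leakage beyond the aggregate.

The difficulty then moves to the code. The three-client example in [1, Fig. 1] already contains the coefficient $1/2$, which does not exist modulo $2^{32}$. A large prime modulus avoids this problem, but machine words use powers of two, and some protocols split the sum over several small fields to save communication [4]. We therefore ask: *for which moduli can zero-sum keys be canceled by a cyclic gradient code?*

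### B. Related Works

**Constructions of gradient codes** use random coefficients [2], or polynomial evaluation and cyclic MDS codes [5]–[7]. Related designs serve hierarchical secure aggregation [8] and linearly separable computation [9]. Interpolation at $K$ points of $\mathbb Z_M$ requires every prime factor of $M$ to be at least $K$. Codes with coefficients in $\{0,1\}$ [2], [10], [11] work for every modulus, but they enlarge some neighborhoods unless $s+1$ divides $K$. These are sufficient conditions, and we know of no earlier matching converse. Table I compares them with ours.

**Table I.** Codes in which every partial sum has $s+1$ terms.

| Method | Parameters | Prime factors $p$ of $M$ | Shown necessary |
|---|---|---|---|
| Interpolation at $K$ points [5]–[7] | all | $p\ge K$ | no |
| $\{0,1\}$ coefficients [2], [10], [11] | $s+1$ divides $K$ | all | – |
| Theorem 1 | all | $p>(s+1)/\gcd(K,s+1)$ | yes |

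The **difference between prime and non-prime fields** is familiar in matroid theory. Free spikes of every rank are representable over each non-prime finite field, but only up to a bounded rank over a given prime field; see [12]. That phenomenon is closely related to the iterated Cauchy–Davenport case of Theorem 2, and it also underlies Theorem 3. Our converse needs a sharp bound for every connected configuration.

Our **proof technique** is in the spirit of the polynomial method [13]. It uses the Cartier operator [14] and ideas from the theory of hypergeometric integrals: twisted logarithmic forms [15], non-resonance and flag bases [16], [17], and critical points of products of linear forms [18]. We prove the statements needed in characteristic $p$.

### C. Our Contributions

**(C1)** We determine the admissible moduli for every $K$ and $s$ (Theorem 1). Sufficiency, the easier half, follows from flows on a small graph.

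**(C2)** We extend the Cauchy–Davenport theorem to all connected simple hyperplane arrangements over $\mathbb F_p$ (Theorem 2). This gives the converse.

**(C3)** We show that a quadratic extension of $\mathbb Z_M$ suffices when $K>s^2$ (Theorem 3). For $K=2s+3$, the field size must grow in every characteristic (Theorem 4).

## II. System Model and Preliminaries

### A. Modular SecCoGC

Clients are indexed by $\mathbb Z_K$, and $0\le s\le K-1$. Client $m$ holds a quantized update $\Delta\boldsymbol\Theta_m\in\mathbb Z_M^D$, where $M\ge2$. The keys $\boldsymbol N_m\in\mathbb Z_M^D$ are uniform subject to $\sum_m\boldsymbol N_m=0$. Acting as a relay, client $k$ hears the clients in $\mathcal U_k=\{k,k+1,\dots,k+s\}$ and sends

$$\boldsymbol S_k=\sum_{m\in\mathcal U_k}g_{k,m}\boldsymbol Y_m,\qquad \boldsymbol Y_m=\Delta\boldsymbol\Theta_m+\boldsymbol N_m .$$

A relay is a *straggler* if its partial sum is incomplete or lost.

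The tuple $(\boldsymbol Y_m)$ is uniform among all tuples with sum $\sum_m\Delta\boldsymbol\Theta_m$. Hence, for every fixed link pattern, the distribution of everything the server receives depends on the updates only through their sum. What remains to be settled is decodability.

### B. Cyclic Gradient Codes

**Definition 1.** A *cyclic $(K,s)$ gradient code* over a commutative ring $\mathbb A$ is a matrix $\boldsymbol G=[g_{k,m}]\in\mathbb A^{K\times K}$ with two properties.

1. $g_{k,m}=0$ for $m\notin\mathcal U_k$.
2. For every set of $s$ relays, some $\boldsymbol c\in\mathbb A^{1\times K}$ vanishes on that set and satisfies $\boldsymbol c\boldsymbol G=\boldsymbol 1$.

As in [1], we call $\boldsymbol c$ a *combinator*. It yields $\sum_kc_k\boldsymbol S_k=\sum_m\Delta\boldsymbol\Theta_m$.

### C. Matroids and Arrangements

A finite family $X=(w_k)$ of vectors is *connected* if it cannot be split into two nonempty subfamilies whose spans meet only in $0$. Every family splits into connected components whose spans form a direct sum. In a connected family with at least two members, each member is nonzero and lies in the span of the others.

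The *deletion* $X\setminus k$ omits $w_k$. The *contraction* $X/k$ consists of the other vectors taken modulo $w_k$. Tutte's theorem states that if $X$ is connected, then for each $k$ at least one of $X\setminus k$ and $X/k$ is connected [19, Thm. 4.3.1].

**Definition 2.** Let $\ell_k=w_k+b_k$, $1\le k\le n$, be nonconstant affine functions over a field $\mathbb F$ whose linear parts $w_k$ have rank $e$. They form a *simple arrangement* if at most $e$ of them vanish at any point. The arrangement is *connected* if $(w_k)$ is connected.

After passing to a quotient, we may take the domain to be $\mathbb F^e$.

In a simple arrangement, *the functions vanishing at any one point have independent linear parts*. Otherwise, more than $\rho$ functions of rank $\rho$ have a common zero, for some $\rho$. Adding $e-\rho$ functions that complete the span gives more than $e$ functions with a common zero. In particular, every subfamily of a simple arrangement is simple.

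## III. The Admissible Moduli

Throughout, put

$$\gamma=\gcd(K,s+1),\qquad r=(s+1)/\gamma .$$

**Theorem 1.** *A cyclic $(K,s)$ gradient code over $\mathbb Z_M$ exists if and only if every prime factor of $M$ exceeds $r$. A single integer matrix $\boldsymbol G$ works for all such $M$.*

**Remark 1 (Examples).** Arithmetic modulo $2^b$ is admissible exactly when $s+1$ divides $K$. For the parameters $K=10$, $s=7$ of the experiments in [1], the admissible moduli are those coprime to $6$.

**Remark 2 (Unavoidable denominators).** A rational code whose entries and combinators have no denominator divisible by $p$ can be reduced modulo $p$. Thus every prime $p\le r$ divides some denominator in every rational code. The construction below uses no other primes in its denominators.

### A. Flow-based Construction

Consider a directed multigraph with a root, whose edges are distinct relays. Give each non-root vertex $v$ a supply $\sigma_v\in\mathbb A$. Suppose that, for every client $m$, the edges that hear $m$ contain a spanning tree, ignoring directions. Route all supplies to the root along this tree, and let $g_{k,m}$ be the signed flow on edge $k$.

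For a set $U$ of non-root vertices, let $\varepsilon_k(U)$ be $1$ if edge $k$ leaves $U$, $-1$ if it enters $U$, and $0$ otherwise. Flow conservation gives

$$\sum_k\varepsilon_k(U)\,g_{k,m}=\sum_{v\in U}\sigma_v\qquad\text{for every }m. \tag{1}$$

So a cut that contains no straggler gives a combinator whenever its total supply is invertible.

*Proof of sufficiency in Theorem 1.* Fix $j\in\{0,\dots,\gamma-1\}$. Divide the integer interval $[j,j+rK)$ into consecutive pieces in two ways: into $r$ *laps* of length $K$, and into $K/\gamma$ *windows* of length $s+1$. Modulo $K$, the windows are the sets $\mathcal U_k$ with $k\equiv j\pmod\gamma$, each occurring once.

Let $\Gamma_j$ have the laps $1,\dots,r$ and a root as vertices. A window inside lap $a$ is an edge from $a$ to the root. A window meeting laps $a$ and $a+1$ is an edge from $a$ to $a+1$, and there is at most one such window for each $a$. All supplies equal $1$.

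Fix a client $m$. Each lap $a$ contains one integer congruent to $m$. The window containing that integer is an edge $f(a)$ that is incident to $a$ and hears $m$. These $r$ edges are distinct, because a window has length at most $K$. A walk that always leaves $a$ along $f(a)$ therefore never turns back, and so it reaches the root. Hence the edges $f(a)$ form a spanning tree. The flows define integer rows of $\boldsymbol G$ for all relays in $\Gamma_j$.

Now take $s<\gamma r$ stragglers. Some $\Gamma_j$ contains at most $r-1$ of them, too few to connect its $r+1$ vertices. Let $U$ be a component of the straggler subgraph that avoids the root. No straggler crosses the cut of $U$, and $1\le|U|\le r$ is invertible modulo $M$. By (1), the vector equal to $\varepsilon_k(U)/|U|$ on $\Gamma_j$ and to zero elsewhere is a combinator. ∎

**Example 1.** For $K=3$ and $s=1$, the construction gives

$$\boldsymbol S_0=2\boldsymbol Y_0+\boldsymbol Y_1,\qquad \boldsymbol S_1=\boldsymbol Y_1+2\boldsymbol Y_2,\qquad \boldsymbol S_2=\boldsymbol Y_2-\boldsymbol Y_0 .$$

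Up to scaling and relabeling, this is the code of [2] shown in [1, Fig. 1].

### B. From Codes to Arrangements

**Lemma 1.** *Let $e=K-s-1\ge1$. A cyclic $(K,s)$ gradient code over a field $\mathbb F$ yields a simple arrangement $(\ell_k)_{k\in\mathbb Z_K}$ of rank $e$ over $\mathbb F$ in which any $e$ cyclically consecutive linear parts form a basis.*

*Proof.* Consider the affine space $\mathcal P=\{\boldsymbol G\boldsymbol x:\sum_mx_m=1\}$. If a vector $\boldsymbol G\boldsymbol x\in\mathcal P$ were supported on $s$ relays, the combinator avoiding them would give $0=\boldsymbol c\boldsymbol G\boldsymbol x=1$. So every vector in $\mathcal P$ has at most $e$ zero coordinates. This forces $\dim\mathcal P\le e$, since some $\dim\mathcal P$ coordinates can be prescribed freely.

Column $m$ of $\boldsymbol G$ lies in $\mathcal P$, so its support is exactly $\{m-s,\dots,m\}$. The $e+1$ columns $m=s,\dots,K-1$ have different last nonzero positions and are therefore independent. Hence $\dim\mathcal P=e$.

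Let $\ell_k$ be the $k$-th coordinate on $\mathcal P$. It is nonconstant, being zero on some columns and nonzero on others. These functions form a simple arrangement of rank $e$. Any $e$ consecutive ones vanish at a column of $\boldsymbol G$, so their linear parts are independent. ∎

The converse now follows from the next theorem, which is proved in Section IV.

**Theorem 2.** *Let $p$ be prime. A connected simple arrangement of $n$ functions of rank $e$ over $\mathbb F_p$ satisfies*

$$n\le e+p-1 .$$

*Proof of necessity in Theorem 1.* If $s=K-1$, then $r=1$ and there is nothing to prove. Otherwise, reduce the code modulo a prime $p\mid M$ and apply Lemma 1. Take a connected component of the linear parts, of size $n'$ and rank $e'$.

Every basis has exactly $e'$ members in this component. Each index belongs to $e$ of the $K$ consecutive bases, so $Ke'=en'$. Consequently

$$n'-e'=\frac{n'(s+1)}{K}=\frac{n'r}{K/\gamma}.$$

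Since $r$ and $K/\gamma$ are coprime, this positive integer is a multiple of $r$. Theorem 2 gives $r\le n'-e'\le p-1$. ∎

**Remark 3 (Cauchy–Davenport).** Let $A,B\subseteq\mathbb F_p$ be nonempty with $A+B\ne\mathbb F_p$. The functions $x-a$, $y-b$ and $x+y-c$, for $a\in A$, $b\in B$ and $c\notin A+B$, form a connected simple arrangement of rank two. For it, Theorem 2 reads $|A+B|\ge|A|+|B|-1$.

**Remark 4 (Covering radius).** The covering radius of an $[n,e]$ linear code is at most $n-e$. If equality holds for an indecomposable code with $n\ge2$, the coordinates on a deepest coset form a connected simple arrangement. Over $\mathbb F_p$, equality therefore forces $n-e\le p-1$. The repetition code of length $p$ attains this bound.

## IV. Proof of the Arrangement Bound

We first reduce to arrangements with repeated normals. We then exhibit a rational function that simplicity forces to vanish and connectedness forces to be nonzero.

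### A. A Minimal Counterexample

**Lemma 2.** *Take a counterexample to Theorem 2 with $e$ minimal and, subject to this, $n$ minimal. Then $e\ge2$, $n=e+p$, and every $w_k$ is proportional to another member of the family.*

*Proof.* See Appendix A. ∎

### B. The Cartier Operator

Let $\mathbb K$ be the algebraic closure of $\mathbb F_p$. On $\mathbb K(y_1,\dots,y_e)$ define

$$\mathcal C=(-1)^e(\partial_1\cdots\partial_e)^{p-1}.$$

This is a $\mathbb K$-linear version of the Cartier operator. We have $\partial_i^p=0$, and $p$-th powers have zero derivative. So for every constant direction $v$,

$$\mathcal C(\partial_vf)=0,\qquad \mathcal C(g^pf)=g^p\,\mathcal C(f). \tag{2}$$

The operator is unchanged by affine changes of coordinates over $\mathbb F_p$. This is clear for translations and permutations. For scalings, use $\lambda^{p-1}=1$. For shears, use $(\partial_1+\partial_2)^{p-1}\partial_2^{p-1}=\partial_1^{p-1}\partial_2^{p-1}$.

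Write $\ell_I=\prod_{k\in I}\ell_k$ and $w_I=\prod_{k\in I}w_k$. Wilson's theorem gives $\partial^{p-1}(1/y)=-1/y^p$. Hence, for affine functions over $\mathbb F_p$ whose linear parts form a basis $B$,

$$\mathcal C(1/\ell_B)=1/\ell_B^{\,p}. \tag{3}$$

**Lemma 3.** *A simple arrangement over $\mathbb F_p$ with $n>e$ satisfies $\mathcal C\big(1/(w_1\cdots w_n)\big)=0$.*

*Proof.* Let $I$ be a spanning index set that is not a basis. A minimal dependent subset $J\subseteq I$ gives an identity $\sum_{k\in J}c_k\ell_k=c_0$ with all $c_k\in\mathbb F_p^\times$ and $c_0\in\mathbb F_p$. Here $c_0\ne0$, since otherwise all functions in $J$ would have a common zero. Thus

$$\frac1{\ell_I}=\sum_{k\in J}\frac{c_k}{c_0}\,\frac1{\ell_{I\setminus k}},$$

and each $I\setminus k$ still spans.

Put $P=\ell_1\cdots\ell_n$. By iteration, $1/P$ is an $\mathbb F_p$-linear combination of fractions $1/\ell_B$ over bases $B$. Equation (3) gives $\mathcal C(1/P)=1/P^p$, so $\mathcal C(P^{p-1})=1$ by (2).

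Now take the homogeneous part of degree $(n-e)(p-1)>0$. This gives $\mathcal C\big((w_1\cdots w_n)^{p-1}\big)=0$. Dividing by $(w_1\cdots w_n)^p$ proves the claim. ∎

### C. Non-vanishing for Connected Families

In this subsection, $w_1,\dots,w_p$ is a connected family of exactly $p$ linear forms on $\mathbb F_p^e$, of rank $e\ge2$. Proportional forms are allowed. Put

$$\theta_j=\frac{dw_j}{w_j},\qquad \omega=\theta_1+\dots+\theta_p .$$

Let $A^i$ be the $\mathbb K$-span of the $i$-fold wedge products of $\theta_1,\dots,\theta_p$. We identify a rational function $f$ with $f\,dy_1\wedge\dots\wedge dy_e$. Then $A^e$ is spanned by the fractions $1/w_B$ over bases $B\subseteq[p]$. By (2), $\mathcal C$ annihilates exact $e$-forms.

**Lemma 4.** *There is $y^*\in\mathbb K^e$ such that $w_j(y^*)\ne0$ for all $j$ and $\omega$ vanishes at $y^*$.*

**Lemma 5.** $\dim\big(A^{e-1}/(\omega\wedge A^{e-2})\big)\le\dim A^e$.

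*Proofs.* See Appendix B. ∎

**Lemma 6.** *For every basis $B\subseteq[p]$,*

$$\mathcal C\left(\frac1{w_B\,w_1\cdots w_p}\right)\ne0 .$$

*Proof.* Choose a linear form $w_0$ over $\mathbb K$ with $w_0(y^*)\ne0$ that lies in no proper subspace spanned by some of the $w_j$. This is possible because $\mathbb K$ is infinite. Put $\theta_0=dw_0/w_0$ and

$$A^+=\theta_0\wedge A^{e-1}.$$

This space is spanned by the fractions $1/(w_0w_I)$, where $I\subseteq[p]$ is independent of size $e-1$. Expanding a linear form $w$ in a basis $B'$ shows that $w/(w_0w_{B'})\in A^+$. Hence

$$(w/w_0)\,A^e\subseteq A^+\quad\text{for every linear form }w. \tag{4}$$

In particular $A^e\subseteq A^+$. Define

$$\Phi_i=\frac{w_0^{\,i}}{w_1\cdots w_i}\quad(0\le i\le p),\qquad T(\varphi)=\mathcal C(\varphi\,\Phi_p)\quad(\varphi\in A^+).$$

We determine the kernel of the linear map $T$.

*Step 1: $T$ has rank at least $\dim A^e$.* Applying (4) with $w=w_i$ gives

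$$\Phi_{i-1}A^e\subseteq\Phi_iA^+\qquad(1\le i\le p). \tag{5}$$

Let $I\subseteq[p]$ be independent of size $e-1$. Choose $v$ with $w_0(v)=1$ and $w_k(v)=0$ for $k\in I$. Then

$$\partial_v\!\left(\frac{\Phi_i}{w_I}\right)=\Phi_i\left(\frac{i}{w_0w_I}-\sum_{j=1}^i\frac{w_j(v)}{w_jw_I}\right).$$

If $w_j(v)\ne0$, then $I\cup\{j\}$ is a basis, so the sum lies in $A^e$. Applying $\mathcal C$ and dividing by $i$ gives

$$\mathcal C(\Phi_iA^+)\subseteq\mathcal C(\Phi_iA^e)\qquad(1\le i\le p-1). \tag{6}$$

Alternating (5) and (6), starting from $\Phi_0=1$, yields $\mathcal C(A^e)\subseteq T(A^+)$.

Moreover, $\mathcal C$ is injective on $A^e$. To see this, choose a basis $(\varphi_a)$ of $A^e$ among the fractions $1/w_{B'}$. By (3),

$$\mathcal C\Big(\sum_ac_a\varphi_a\Big)=\Big(\sum_ac_a^{1/p}\varphi_a\Big)^p ,$$

which vanishes only if every $c_a$ does. This completes Step 1.

*Step 2: the kernel of $T$ is $N=\theta_0\wedge\omega\wedge A^{e-2}$.* In characteristic $p$ we have $d\Phi_p=-\Phi_p\,\omega$. The forms $\theta_j$ are closed, so for $\alpha\in A^{e-2}$,

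$$d(\Phi_p\,\theta_0\wedge\alpha)=\Phi_p\,\theta_0\wedge\omega\wedge\alpha .$$

Thus $N\subseteq\ker T$. By Lemma 5, $N$ has codimension at most $\dim A^e$ in $A^+$. By Step 1, $\ker T$ has codimension at least $\dim A^e$. Therefore $\ker T=N$.

*Step 3: evaluation at $y^*$.* Every member of $N$ vanishes at $y^*$, because $\omega$ vanishes there and the other factors are regular. The function $1/w_B\in A^+$ does not vanish at $y^*$. Hence

$$0\ne T(1/w_B)=w_0^{\,p}\;\mathcal C\left(\frac1{w_B\,w_1\cdots w_p}\right).\qquad∎$$

*Proof of Theorem 2.* Take the counterexample of Lemma 2 and remove one basis from its $e+p$ linear parts. Call the remaining forms $w_1,\dots,w_p$.

A basis contains at most one member of each proportionality class, and every class has at least two members. So every class is still represented, and $w_1,\dots,w_p$ is connected of rank $e$. The product of all $e+p$ linear parts is a nonzero multiple of $w_B\,w_1\cdots w_p$ for some basis $B\subseteq[p]$. Lemmas 3 and 6 now contradict each other. ∎

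## V. Coding Across Coordinates

Theorem 1 treats codes that act on each model coordinate separately, as in [1]. One can instead regard two coordinates as one element of a quadratic extension of $\mathbb Z_M$. Addition remains coordinatewise, so the keys and the communication per coordinate are unchanged.

By the Chinese remainder theorem, there is a monic integer quadratic $f$ that is irreducible modulo every prime factor of $M$. Let $\mathbb A_M=\mathbb Z_M[\xi]/(f(\xi))$.

**Theorem 3.** *If $s\ge1$ and $K>s^2$, a cyclic $(K,s)$ gradient code over $\mathbb A_M$ exists for every $M$. In particular, one exists over $\mathbb F_4$.*

*Proof.* For every integer $a$, the element $\xi+a$ divides the unit $f(-a)$, so it is a unit.

Every integer at least $s(s-1)$ is a nonnegative combination of $s$ and $s+1$. Since $K-(s+1)\ge s(s-1)$, we can cut the cycle of relays into blocks of length $s$ or $s+1$, with the last block of length $s+1$.

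Take a graph with a root, a hub of supply $\xi$, and leaves $1,\dots,s$ of supply $1$. For $i\le s$, the $i$-th relay of a block joins leaf $i$ to the hub in odd-numbered blocks and to the root in even-numbered blocks. The extra relay at the end of a long block joins the hub to the root. Orient the edges arbitrarily.

Any $s+1$ consecutive relays contain at most one extra relay. If they contain one, the other relays attach each leaf once. If they contain none, they lie in two consecutive blocks of opposite parity, because the last block ends with an extra relay. The first and last relay then join the same leaf to the hub and to the root, and the other leaves are attached once. In both cases we obtain a spanning tree, so (1) applies.

Finally, $s$ stragglers cannot connect $s+2$ vertices. A component of the straggler subgraph that avoids the root either is a single leaf or contains the hub. Its supply is $1$ or $\xi+a$ for an integer $a$, and hence is invertible. ∎

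Thus, when $K>s^2$ is coprime to $s+1$, four field elements suffice, whereas a prime field needs at least $s+2$. The condition $K>s^2$ cannot simply be dropped.

**Theorem 4.** *If a cyclic $(2s+3,s)$ gradient code exists over a finite field $\mathbb F_q$, then $q!\ge s+2$.*

*Proof.* See Appendix C. ∎

**Remark 5 (Role of the topology).** The converse uses consecutive neighborhoods through Lemma 1. For $K=7$ and $s=2$, Theorem 1 excludes $M=2$. With the neighborhoods $\{k,k+1,k+3\}$, however, unit coefficients tolerate two stragglers modulo $2$. Indeed, every sum of an odd number of columns is then a Hamming codeword of odd weight, so it cannot be supported on two relays.

## VI. Conclusion

SecCoGC can use uniform zero-sum keys modulo $M$, with its original neighborhoods and straggler tolerance, exactly when $M$ has no prime factor at most $(s+1)/\gcd(K,s+1)$. The obstruction is a Cauchy–Davenport inequality valid for all connected simple arrangements over prime fields.

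The characterization concerns coordinatewise linear codes. For non-prime fields, Theorems 3 and 4 show that the answer is different, and we have not determined it exactly.

## Appendix A: Proof of Lemma 2

In rank one, the functions have distinct roots, so $n\le p$. Hence $e\ge2$.

Let $X=(w_k)$. If some $X/k$ were connected, restricting the other functions to $\{\ell_k=0\}$ would give a counterexample with $n-1$ functions of rank $e-1$. So every $X/k$ is disconnected. By Tutte's theorem, $X\setminus k$ is connected, and it still has rank $e$. Minimality of $n$ gives $n=e+p$.

Suppose that $w_k$ is proportional to no other member. Split $X/k$ into two nonempty parts with independent spans, and add $k$ to each part. This gives subfamilies $X_1,X_2$ of $X$ whose spans satisfy $V_1\cap V_2=\langle w_k\rangle$. Their sizes and ranks obey

$$n_1+n_2=n+1,\qquad e_1+e_2=e+1 .$$

Both ranks are at least two, so both are less than $e$. Each $X_i$ is connected, since a component of $X_i$ that avoids $k$ would also be a component of $X$.

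Let $Z_i\subseteq\mathbb F_p$ be the set of values of $\ell_k$ at points where $e_i$ functions of $X_i$ vanish. Extending $w_k$ to a basis of $X_i$ shows that $0\in Z_i$. Adjoin to $X_i$ the functions $\ell_k-z$ for all $z\notin Z_i$. The enlarged arrangement is connected. It is also simple: where a new function vanishes, no other new function does, and at most $e_i-1$ old ones do. Minimality of $e$ gives

$$n_i+p-|Z_i|\le e_i+p-1,\qquad\text{that is,}\qquad |Z_i\setminus\{0\}|\ge n_i-e_i .$$

The two lower bounds add up to $p$. So $Z_1$ and $Z_2$ share a nonzero value, attained at points $y^{(1)}$ and $y^{(2)}$.

Evaluation at these two points agrees on $V_1\cap V_2$. Hence there is a single point $y$ with $w(y)=w(y^{(i)})$ for all $w\in V_i$ and $i=1,2$. At $y$, there are $e_i$ vanishing functions from each $X_i$, and $\ell_k$ is not among them. This gives $e+1$ vanishing functions, a contradiction. ∎

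## Appendix B: Proofs of Auxiliary Lemmas

### A. Proof of Lemma 4

For a family of $n$ linear forms over $\mathbb K$, put

$$L=\{(w_j(y))_j\}\subseteq\mathbb K^n,\qquad L^\perp=\Big\{u:\sum_ju_jw_j=0\Big\}.$$

The coordinatewise products $(x_ju_j)_j$, with $x\in L$ and $u\in L^\perp$, lie in $H=\{z:\sum_jz_j=0\}$. Let $Q$ be their Zariski closure. It is irreducible, being the closure of the image of a vector space.

We claim that $Q=H$ for every connected family. This is trivial for $n=1$. For $n\ge2$, Tutte's theorem shows that deleting or contracting the last form leaves a connected family. The products for that family, extended by a zero, are products for the original family: take $u_n=0$ for deletion and $x_n=0$ for contraction. By induction, $Q\supseteq H\cap\{z_n=0\}$.

Since $w_n$ is nonzero and lies in the span of the other forms, some product has $x_nu_n\ne0$. Thus the irreducible set $Q$ strictly contains a hyperplane of $H$, and the claim follows.

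For $n=p$, the all-ones vector belongs to $H$. We use a standard fact: over an algebraically closed field, a point in the closure of the image of a polynomial map is the value at $\tau=0$ of the image of some vector of formal Laurent series [20, Sec. 20.6]. It gives $x(\tau)\in L\otimes\mathbb K((\tau))$ and $u(\tau)\in L^\perp\otimes\mathbb K((\tau))$ with

$$x_j(\tau)\,u_j(\tau)=1+O(\tau)\qquad\text{for all }j .$$

Rescale $x$ and $u$ by opposite powers of $\tau$ so that $\min_j\operatorname{ord}u_j=0$. Then $u(0)\in L^\perp$ has a nonempty support $J$.

For $j\in J$, the series $x_j$ is regular, with $x_j(0)=1/u_j(0)$. Since $u(0)$ is orthogonal to $L$, we have $\sum_{j\in J}u_j(0)x_j(\tau)=0$. Setting $\tau=0$ gives $|J|=0$ in $\mathbb K$. Hence $J=[p]$.

Therefore $x(0)=(w_j(y^*))_j$ for some $y^*$, and all these values are nonzero. The relation $u(0)\in L^\perp$ reads $\sum_jw_j/w_j(y^*)=0$, which says that $\omega$ vanishes at $y^*$. ∎

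### B. Proof of Lemma 5

The lemma is a form of Yuzvinsky's non-resonance theorem [16]. We prove it directly, using flag forms as in [17].

A *flat* is a subspace spanned by some of the $w_j$. For a flat $F$, let $|F|$ be the number of indices $j$ with $w_j\in F$, and let $\omega_F$ be the sum of the corresponding $\theta_j$. A *flag* is a chain of flats $0=F_0\subset F_1\subset\dots\subset F_e$ with $\dim F_i=i$. Its *flag form* is

$$\zeta=\omega_{F_1}\wedge\dots\wedge\omega_{F_{e-1}} .$$

*Step 1: flag forms span $A^{e-1}$.* Let an independent set $I$ span a flat $F$ of dimension $i$, where $1\le i\le e-1$. Put $\theta_I=\bigwedge_{j\in I}\theta_j$. Then $\omega_F\wedge\theta_I=0$, because it is an $(i+1)$-form in $i$ variables.

Let $\iota$ denote contraction with the Euler vector field, so that $\iota\theta_j=1$. Applying $\iota$ gives

$$|F|\,\theta_I=\omega_F\wedge\iota\theta_I=\sum_{j\in I}\pm\,\omega_F\wedge\theta_{I\setminus j}.$$

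As $1\le|F|\le p-1$, we can divide by $|F|$. By induction on $i$, $\theta_I$ is a combination of forms $\omega_{F_1}\wedge\dots\wedge\omega_{F_i}$ over chains ending in $F$.

*Step 2: relations.* Fix $1\le i\le e-1$ and all members of a flag except $F_i$. The possible choices of $F_i$ partition the indices $j$ with $w_j\in F_{i+1}\setminus F_{i-1}$. Hence

$$\sum_{F_i}(\omega_{F_i}-\omega_{F_{i-1}})=\omega_{F_{i+1}}-\omega_{F_{i-1}} .$$

The terms $\omega_{F_{i-1}}$ contribute nothing to the wedge product. So $\sum_{F_i}\zeta$ is obtained by placing $\omega_{F_{i+1}}$ in position $i$. The result is zero for $i<e-1$ and lies in $\omega\wedge A^{e-2}$ for $i=e-1$.

*Step 3: decreasing flags suffice.* Label a flag by

$$\lambda_i=\min\{j:w_j\in F_i\setminus F_{i-1}\},\qquad 1\le i\le e .$$

Suppose $\lambda_i<\lambda_{i+1}$. Then $\lambda_i$ is the least index in $F_{i+1}\setminus F_{i-1}$. Every other flag in the relation of Step 2 has the same first $i-1$ labels and a larger $i$-th label.

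We can therefore keep replacing flags by lexicographically larger ones. This shows that $A^{e-1}/(\omega\wedge A^{e-2})$ is spanned by the forms of flags with $\lambda_1>\dots>\lambda_e$.

*Step 4: there are at most $\dim A^e$ decreasing flags.* We show that their fractions $1/(w_{\lambda_1}\cdots w_{\lambda_e})$ are independent. This is the classical no-broken-circuit argument, valid for any family of nonzero forms. We use induction on $e$; for $e=1$ there is only one flag.

In a decreasing flag, $\lambda_i$ is the least index in $F_i$. In particular, every label is the least index of its proportionality class. Given a nontrivial relation, let $j$ be the largest label occurring in it. Multiply the relation by $w_j$ and restrict to $w_j=0$. Exactly the terms with $\lambda_1=j$ survive.

The surviving terms belong to distinct decreasing flags of the restricted forms $w_1,\dots,w_{j-1}$. These forms are nonzero and have rank $e-1$. This contradicts the induction hypothesis. ∎

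## Appendix C: Proof of Theorem 4

Put $d=s+1$, so that $K=2d+1$. Let $X^*$ be the dual of the matroid of linear parts from Lemma 1. It has rank $d$, and any $d$ consecutive elements form a basis.

Every circuit $C$ of $X^*$ has at most $q$ elements. Indeed, the linear parts outside $C$ span a subspace of dimension $e-1$ that contains no $w_k$ with $k\in C$. Choose $e-1$ independent functions outside $C$. On their common zero line, each $\ell_k$ with $k\in C$ has a root, and simplicity makes these roots distinct.

Let $W$ be any set of elements, and let the components of $X^*/W$ have sizes $n_i$ and ranks $r_i$. The complement of component $i$ has rank $d-r_i$ in $X^*$, so every basis meets that component in at least $r_i$ elements. Averaging over the consecutive bases gives $n_id/K\ge r_i$, and hence $n_i\ge2r_i+1$. So every component contains a circuit, and the number of components is at most

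$$\sum_i(n_i-2r_i)=K-|W|-2(d-\operatorname{rk}W)\le\operatorname{rk}W+1. \tag{7}$$

We use a theorem of Seymour, published in [21]: if $C$ is a largest circuit of a connected matroid, then every circuit of the contraction by $C$ has fewer than $|C|$ elements.

Start with $W_0=\emptyset$. Obtain $W_{j+1}$ by adding to $W_j$ a largest circuit from each component of $X^*/W_j$. By Seymour's theorem, the circuits of $X^*/W_j$ have at most $q-j$ elements. Together with (7), this gives

$$\operatorname{rk}W_{j+1}+1\le(q-j)(\operatorname{rk}W_j+1),\qquad 0\le j<q .$$

The matroid $X^*/W_q$ has no circuits, so it has no elements. Hence $\operatorname{rk}W_q=d$, and $s+2=d+1\le q!$. ∎
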